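# Learning-Rate Warm-Up Removes the Curse of Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network with standard Gaussian initialization starts from a rough random function. Chen, Li and Lin showed that gradient flow must unlearn this function from the data, so its generalization error on $\mathbb S^d$ is $\Omega(n^{-3/(d+3)})$ however smooth the target is. We prove that a learning-rate warm-up removes this curse of dimensionality. We train both layers of a standardly initialized one-hidden-layer network by plain mini-batch SGD, with a predetermined learning rate that grows geometrically and then decays linearly. For $d\ge10$, the run survives the loss spikes caused by the warm-up, and their net effect is to multiply the weights by a common small factor, up to a vanishing error. This erases the initial function and keeps the features. The last iterate attains the minimax rate $n^{-(d+1)/(2d+1)}$ on the RKHS of the neural tangent kernel, with no logarithmic loss. In contrast, we show at polynomial width that stable learning-rate schedules have error $\Omega(n^{-3/(d+3)})$ at all stopping times. The learning rate alone therefore changes the sample complexity from order at least $\varepsilon^{-(d+3)/3}$ to order less than $\varepsilon^{-2}$.

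## 1 Introduction

Neural networks trained by gradient methods generalize well on high-dimensional data, and explaining this is a basic task of deep learning theory. The neural tangent kernel (NTK) theory [13] is one of the few frameworks that can follow the whole training process. It says that a wide network trained with small steps behaves like a kernel method. By this route, wide networks were shown to attain minimax rates [16, 19, 22].

Those results use a *mirrored initialization*, whose output is identically zero. Chen, Li and Lin [6] showed that this assumption matters. With independent Gaussian weights, the initial output is close to a Gaussian process of low smoothness. Gradient flow treats it as part of the target, and the best rate drops to $n^{-3/(d+3)}$. Since standard initialization works well in practice, they concluded that NTK theory misses something about real training. This leads to our question:

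> *Can a wide network with standard initialization get rid of its initial function, and reach the optimal rate, by plain gradient training?*

We show that it can. It suffices to use a learning-rate warm-up, an ingredient of practical training that gradient flow cannot represent.

### 1.1 Our contribution

• *Warm-up rescales the initialization.* We raise the learning rate geometrically from a stable value to $\sqrt m\,n^{-5/12}$, where $m$ is the width. This exceeds the stability threshold of the initial network by a power of $m$. We follow the trajectory through all the resulting loss spikes and prove that it ends at a small multiple of the initial weights, up to a vanishing relative error (Theorem 4.1). Nothing is assumed about the trajectory.

• *Standard initialization becomes minimax optimal.* After a linear decay of the learning rate, the last iterate has error $O(n^{-(d+1)/(2d+1)})$ (Theorem 4.2). This is the rate known for mirrored initialization. We use no weight decay, averaging or added noise.

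• *Crossing the stability threshold is necessary.* For one hidden layer, we extend the lower bound of [6] to polynomial widths, arbitrary batches and all stable schedules of bounded total length, simultaneously for all stopping times (Theorem 4.3). In particular, capping our schedule below the threshold brings the curse back.

### 1.2 Related works

Zhang et al. [26] identified the error caused by a non-zero initial output, and [6] found its rate. Recent minimax results for networks of polynomial width, such as [27], remain in the kernel regime. Shrinking the initialization by hand is well understood [7]. Here the training algorithm does the shrinking. Das et al. [10] observed empirically that small learning rates retain the scale of the initialization and that larger ones help to forget it. Label noise is known to shrink two-layer *linear* networks [25].

Lewkowycz et al. [17] discovered that a loss spike, or *catapult*, lowers the curvature. See [11, 21] for further analyses and [8] for the related edge of stability. Gilmer et al. [12] and Kalra and Barkeshli [15] showed experimentally that warm-up works through this mechanism. The theorems on warm-up in [2] concern the speed of optimization. Large steps have been proved to help on specially structured distributions [1, 18], and, for univariate data, at stable minima that training is assumed to reach [23]. We know of no earlier proof that the learning-rate schedule turns a rate with the curse of dimensionality into the minimax rate.

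Our proof borrows several ideas. The radial motion of a neuron is that of the linear model of [17]. The two-variable oscillator in Appendix B.4 is the self-stabilization model of Damian, Nichani and Lee [9]. Trading a growing learning rate for a rescaling of the weights follows Li and Arora [20]. The coupling in Lemma B.4 adapts the saddle-escape argument of Jin et al. [14].

## 2 Preliminaries

### 2.1 Model and notations

We observe $n$ independent samples from
$$y=f^*(x)+\epsilon .$$
As in the lower bound of [6], $x$ has the uniform distribution $\mu$ on $\mathbb S^d\subset\mathbb R^{d+1}$. The generalization error of $\hat f$ is $\|\hat f-f^*\|^2$, where an unmarked norm of a function is that of $L^2(\mu)$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) defined in Section 2.2.

**Assumption 1 (Data).** The dimension $d\ge10$ is fixed, and $\|f^*\|_{\mathcal H}\le R$. The noise is $\mathcal N(0,\varsigma^2)$ with $\varsigma>0$, independent of $x$.

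**Notations.** Limits are taken as $n\to\infty$ and are uniform in $f^*$. Positive constants $c,C$ may depend on $d,R,\varsigma$ and on the initial learning rate $\eta_0$ of the warm-up.

### 2.2 Reproducing kernel Hilbert space

A neuron is a vector $z=(a,w)\in\mathbb R\times\mathbb R^{d+1}$. With $\sigma(s)=\max(s,0)$, put
$$\varphi(z,x)=\sqrt2\,a\,\sigma(w\cdot x),\qquad \nabla\varphi(z,x)=\sqrt2\,\big(\sigma(w\cdot x),\ a\mathbf 1\{w\cdot x>0\}x\big).$$
For standard Gaussian $z$, the NTK and the random feature kernel are
$$K(x,x')=\mathbf E\,\nabla\varphi(z,x)\cdot\nabla\varphi(z,x'),\qquad K^{\rm RF}(x,x')=\mathbf E\,\varphi(z,x)\varphi(z,x').$$
Let $\mathcal H$ and $T_K$ be the RKHS and the integral operator of $K$.

Spherical harmonics diagonalize both kernels. On even degrees $k\ge2$ their eigenvalues have orders $k^{-(d+1)}$ and $k^{-(d+3)}$ respectively, and on odd degrees $k\ge3$ they vanish [3, 4]. So the ordered eigenvalues of $T_K$ satisfy $\lambda_i\asymp(i+1)^{-(d+1)/d}$, and the minimax rate on a ball of $\mathcal H$ is $n^{-(d+1)/(2d+1)}$ [5].

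We also need a spectral gap. Let $c_*=\sqrt2\int\sigma(x_1)\,d\mu$, so that $\int\varphi(z,x)\,d\mu=c_*a|w|$. Writing a Gaussian vector in polar coordinates gives $c_*^2\ge1/(\pi(d+1))$. The eigenvalue of $T_K$ on constants is therefore
$$\lambda_0=c_*^2(d+2)\ge1/\pi .$$
The trace of $T_K$ is $K(x,x)=2$, and each positive degree has multiplicity at least $d+1\ge11$. Hence
$$\langle h,T_Kh\rangle\le\tfrac2{11}\|h\|^2\le0.6\,\lambda_0\|h\|^2\qquad\text{whenever }\textstyle\int h\,d\mu=0. \tag{1}$$

## 3 Network and Learning-Rate Schedule

### 3.1 Network settings

The network has parameters $\theta=(z_1,\dots,z_m)$ and output
$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m\varphi(z_j,x).$$
Under *standard initialization*, all entries of $\theta_0$ are independent $\mathcal N(0,1)$. Write $f_t=f(\cdot\,;\theta_t)$, and let $\hat{\mathbf E}_t$ be the average over the batch used at step $t$. Training is
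$$\theta_{t+1}=\theta_t-\eta_t\,\hat{\mathbf E}_t\big[(f_t(x)-y)\nabla_\theta f(x;\theta_t)\big]. \tag{2}$$

**Assumption 2 (Width).** $m\ge n^3$ and $\log m=n^{o(1)}$.

### 3.2 The kernel regime

We call a schedule of batches $I_t\subset\{1,\dots,n\}$ and learning rates $\eta_t\ge0$ *stable* if
$$\frac{\eta_t}{|I_t|}\,\big\|[K(x_i,x_l)]_{i,l\in I_t}\big\|_{\rm op}\le2\qquad\text{for all }t .$$
This says that the corresponding kernel gradient steps are non-expansive. It always holds if $\eta_t\le1$. For large batches, the threshold is asymptotically
$$\eta_c=2/\lambda_0 .$$

### 3.3 Warm-up and decay

Fix any $\eta_0\in(0,\eta_c)$, and put $g=n^{-1/7}$ and $T=\lceil n^{(d+1)/(2d+1)}\rceil$. Every step uses fresh samples.

1. **Warm-up.** Let $\eta_t=\eta_0(1+g)^t$ for $0\le t\le T_1$, where $T_1$ is the first index at which this reaches $\sqrt m\,n^{-5/12}$. Write $\eta_{\max}=\eta_{T_1}$. Then use $\eta_t=\eta_{\max}/2$ for $T_1<t<T_2:=T_1+6$. The batch size is $B=\lfloor n/(2T_2)\rfloor$.
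2. **Decay.** Let $\eta_{T_2+i}=\frac12\eta_{\max}(1-i/T)$ for $0\le i<T$. The batch size is $B'=\lfloor n/(2T)\rfloor$.

The schedule uses at most $n$ samples. It does not depend on the data, on $R$ or on $\varsigma$.

## 4 Impact of Warm-Up

### 4.1 Impact of warm-up on the initialization

**Theorem 4.1 (Warm-up rescales the initialization).** *Under Assumptions 1 and 2, run the schedule of Section 3.3. There is an event $\Omega$, determined by the initialization and the first $T_2$ steps, with $\mathbf P(\Omega)\to1$, on which*
$$\theta_{T_2}=\sqrt\alpha\,(\theta_0+v),\qquad \alpha=(1+o(1))\frac{\eta_c}{\eta_{\max}},\qquad\text{and}\qquad \mathbf E\Big[\mathbf 1_\Omega\,\frac1m\sum_{j=1}^m|v_j|^2\Big]\le Cn^{-5/6}.$$

The proof is in Appendix B. Its starting point is that only the constant component of the residual becomes unstable. This component leaves the line through each $w_j$ fixed. It acts on every pair $(a_j,|w_j|)$ by the same matrix $\left(\begin{smallmatrix}1&-\beta\\-\beta&1\end{smallmatrix}\right)$, unless $w_j$ crosses the origin. At the stability threshold, $\beta$ changes sign at each step, and
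$$\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix}=(1-\beta^2)I .$$
So a loss spike acts as weight decay. The kernel and the initial function both shrink by the factor $\alpha$. The larger learning rate compensates for the smaller kernel, while the initial function stays small.

There are two difficulties. First, the sum of $\beta^2$ over the warm-up has order $\log m$. An estimate that loses a factor $1+O(\beta^2)$ per step therefore loses a power of $m$ overall. Second, the schedule is fixed in advance, so a spike that starts too late could make the run diverge. We show that the noise already present in the labels starts every spike in time.

### 4.2 Upper bound

**Theorem 4.2 (Generalization error upper bound).** *Under Assumptions 1 and 2, run the schedule of Section 3.3 from standard initialization. For every $p\in(0,1)$ and all sufficiently large $n$, with probability at least $1-p$,*
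$$\|f_{T_2+T}-f^*\|^2\le\frac Cp\;n^{-\frac{d+1}{2d+1}} .$$

The proof is in Appendix C. This is the minimax rate, and its exponent exceeds $1/2$ for every $d$.

### 4.3 Lower bound

**Theorem 4.3 (Generalization error lower bound).** *Suppose that Assumptions 1 and 2 hold and that $m\ge n^{12}$. Fix any inputs $x_1,\dots,x_n$ and any stable schedule with $\sum_t\eta_t\le m^{1/12}$. Samples may be reused. With probability tending to one over the standard initialization and the noise,*
$$\inf_{t\ge0}\|f_t-f^*\|^2\ge c\,n^{-\frac3{d+3}} .$$
*The constant and the probability bound are uniform over the inputs and the schedule.*

The proof is in Appendix D.

To compare the two bounds, replace $\eta_t$ in Section 3.3 by $\min(\eta_t,\bar\eta)$ for a fixed $\bar\eta<\eta_c$. Hoeffding's inequality for the empirical covariance operators of the batches shows that this schedule is stable with probability tending to one. So for $m\ge n^{12}$, the same network, initialization and batches give error $\Omega(n^{-3/(d+3)})$ with the cap and $O(n^{-(d+1)/(2d+1)})$ without it.

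## 5 Discussion

In our setting, the curse of dimensionality found in [6] is a property of stable training. Warm-up gives standard initialization the same rate as mirrored initialization. NTK theory cannot detect this, because the parameters travel almost their whole initial norm and the kernel shrinks by a power of the width.

Our results are asymptotic and concern one hidden layer with uniform inputs. Rotation invariance is what makes a spike a pure rescaling. For other input distributions or deeper networks, we expect spikes to change the features as well, and we leave these cases open. We have not optimized the condition $d\ge10$ or the exponents in the schedule.

## Appendix A. Further notations

Put $L=\log m$ and $\kappa=n^{-5/12}$. We write $A\ll A'$ if $A\le n^{-c}A'$ for large $n$. Powers of $L$ do not affect this relation.

The symbol $z_j=(a_j,w_j)$ always denotes the $j$-th neuron at initialization, and
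$$u_j=w_j/|w_j|,\qquad k_j=a_j/|w_j| .$$
We write $\operatorname{av}=\frac1m\sum_j$ and give parameter space the inner product $\langle v,v'\rangle=\operatorname{av}\,v_j\cdot v_j'$. For a parameter $\vartheta$ with neurons $\vartheta_j$, define
$$F(\vartheta)=\operatorname{av}\,\varphi(\vartheta_j,\cdot),\qquad J(\vartheta)v=\operatorname{av}\,\nabla\varphi(\vartheta_j,\cdot)\cdot v_j,\qquad J_\circ=J(\theta_0).$$
Then $(J(\vartheta)^*h)_j=\int h(x)\nabla\varphi(\vartheta_j,x)\,d\mu$. The maps $F$ and $J$ are positively homogeneous of degrees two and one. Differences of $F$ are integrals of $J$ along segments. We have $|\nabla\varphi(z,x)|\le\sqrt2|z|$ and
$$|\nabla\varphi(z',x)-\nabla\varphi(z,x)|\le C|z'-z|+\sqrt2|a|\,\mathbf 1\{|w\cdot x|\le|z'-z|\}. \tag{3}$$
The set of $x$ in the indicator has measure at most $C|z'-z|/|w|$.

In Appendices B and C we condition on an initialization with properties (I1)–(I4) of Lemma E.2. We write $\mathbf E_t$ for expectation given the past before step $t$. Since the noise is Gaussian, almost surely no input weight is ever zero.

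## Appendix B. Proof of Theorem 4.1

We use the scales
$$\hat\kappa=L\kappa,\qquad \omega=L^3\sqrt g,\qquad W=\lceil L/\sqrt g\,\rceil,\qquad \varrho=LW\hat\kappa,\qquad \varepsilon_1=\varrho^{1/2}\hat\kappa .$$
Note that $T_1\asymp L/g$ and $m^{-1/3}\le\omega^{14}$. Up to powers of $L$,
$$g\approx\omega^2,\quad T_2\approx\omega^{-2},\quad W\approx\omega^{-1},\quad B\approx\omega^{-12},\quad \kappa\approx\omega^{35/6},\quad \varrho\approx\omega^{29/6}.$$
Every relation $\ll$ in this appendix follows from this list.

### B.1 Decomposition of the trajectory

Put $\vartheta_t=\sqrt{\eta_t}\,\theta_t$, $\kappa_t=\eta_t/\sqrt m\le2\kappa$, $\gamma_t=\eta_{t+1}/\eta_t$ and $J_t=J(\vartheta_t)$. Split the rescaled residual into its mean and the rest:
$$r_t=F(\vartheta_t)-\kappa_tf^*=\kappa_t(f_t-f^*),\qquad \beta_t=c_*\!\int r_t\,d\mu,\qquad h_t=r_t-\int r_t\,d\mu .$$
Let $\Phi_\beta(a,w)=(a-\beta|w|,\ w-\beta aw/|w|)$. By homogeneity, (2) becomes
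$$\vartheta_{j,t+1}=\sqrt{\gamma_t}\,\big[\Phi_{\beta_t}(\vartheta_{j,t})-(J_t^*h_t)_j-N_{j,t}\big], \tag{4}$$
where $N_{j,t}$ is $(\hat{\mathbf E}_t-\mathbf E_t)[(F(\vartheta_t)(x)-\kappa_ty)\nabla\varphi(z,x)]$ at $z=\vartheta_{j,t}$. Let $\nu_t$ be the supremum of the norm of this expression over $|z|=1$. By Lemma E.1,
$$|(J_t^*h_t)_j|+|N_{j,t}|\le(\sqrt2\|h_t\|+\nu_t)|\vartheta_{j,t}|,\qquad \mathbf E_t\nu_t^2\le C(\|r_t\|^2+\kappa_t^2)/B. \tag{5}$$

The accumulated effect of the maps $\Phi_{\beta_t}$ is described by
$$\alpha_t=\prod_{s<t}(1-\beta_s^2),\qquad \ell_t=\eta_t\alpha_t,\qquad \Lambda_t=\lambda_0\ell_t,\qquad \zeta_t=-\sum_{s<t}\operatorname{artanh}\beta_s .$$
Here $\Lambda_t$ approximates the learning rate times the top eigenvalue of the current kernel, and $\zeta_t$ measures the spike.

Call neuron $j$ *good* if $|k_j|\le1/(10\omega)$, and *bad* otherwise. By (I2),
$$\operatorname{av}\,\mathbf 1_{\rm bad}|z_j|^2\le C\omega^{11}. \tag{6}$$
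For good $j$, define a symmetric matrix $M_{j,t}$ as follows. On the plane with basis $(1,0),(0,u_j)$ and on its orthogonal complement, respectively, it equals
$$\sqrt{\ell_t}\begin{pmatrix}\cosh\zeta_t&\sinh\zeta_t\\\sinh\zeta_t&\cosh\zeta_t\end{pmatrix}\qquad\text{and}\qquad\sqrt{\ell_t}\,(\cosh\zeta_t+k_j\sinh\zeta_t)I .$$
If $|\zeta_t|\le2\omega$, its eigenvalues lie in $\sqrt{\ell_t}\,[\frac12,2]$, and the input weight of $M_{j,t}z_j$ has direction $u_j$. Direct calculation then gives
$$M_{j,t+1}z_j=\sqrt{\gamma_t}\,\Phi_{\beta_t}(M_{j,t}z_j),\qquad M_{j,t+1}=\sqrt{\gamma_t}\,\mathrm D\Phi_{\beta_t}(M_{j,t}z_j)\,M_{j,t}. \tag{7}$$
Define $v_t$ by $\vartheta_{j,t}=M_{j,t}(z_j+v_{j,t})$ for good $j$, and $v_{j,t}=0$ for bad $j$. Also put
$$G_tv=\operatorname{av}\,\mathbf 1_{\rm good}\,\nabla\varphi(M_{j,t}z_j,\cdot)\cdot M_{j,t}v_j .$$

Let $\mathcal T$ be the first $t\le T_2$ at which one of the following conditions fails, with $\mathcal T=\infty$ if there is none.

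- **(S1)** $|\zeta_t|\le\omega$ and $\Lambda_0/4\le\Lambda_t\le2+\omega$. If $t\le T_1$, also $|(\Lambda_t-2)\zeta_t|\le\omega^2$.
- **(S2)** $\|v_t\|^2+\sum_{s<t}(\|h_s\|^2+\nu_s^2)\le\hat\kappa^2$.

All times in this appendix are at most $T_2$.

**Lemma B.1.** *For $t<\mathcal T$ the following hold.*

*(a) For good $j$, $|v_{j,t}|\le\varrho|z_j|$.*

*(b) For bad $j$, $|\vartheta_{j,t}-\sqrt{\ell_t}z_j|\le C\omega|z_j|$. With $\chi(a,w)=\operatorname{artanh}(|w|/|a|)$,*
$$\chi(\vartheta_{j,t})\ge\operatorname{sgn}(a_j)(\zeta_t-\zeta_s)-\varrho\qquad\text{for all }s\le t.$$

*(c) $\big\|F(\vartheta_t)-\frac{\Lambda_t}{2c_*}\sinh2\zeta_t-G_tv_t\big\|\le C\varepsilon_1$.*

*Consequently $\|h_t\|\le C\hat\kappa$, and*
$$\|\vartheta_t-\sqrt{\ell_t}\,\theta_0\|\le C(|\zeta_t|+\|v_t\|+\kappa), \tag{8}$$
$$\begin{aligned}\beta_t&=\Lambda_t\zeta_t+O(|\zeta_t|^3+\|v_t\|+\kappa),\\ \zeta_{t+1}&=(1-\Lambda_t)\zeta_t+O(|\zeta_t|^3+\|v_t\|+\kappa),\\ \Lambda_{t+1}&=\gamma_t(1-\beta_t^2)\Lambda_t .\end{aligned} \tag{9}$$

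In particular, $|\beta_t|\le3\omega$ and $|\zeta_{t+1}|\le2\omega$. So everything in (S1) and (S2) is defined up to and including time $\mathcal T$.

*Proof.* We use induction on $t$. By (S2) and Cauchy–Schwarz, $\sum_{s<t}(\|h_s\|+\nu_s)=o(\varrho)$.

(a) Let $j$ be good and $s<t$. Since $\varrho\ll\omega$, the input weight has norm at least $c\omega|z_j|$ on the segment from $M_{j,s}z_j$ to $\vartheta_{j,s}$. The second derivative of $\Phi_{\beta_s}$ there is at most $C/(\omega|z_j|)$. So (4) and (7) give
$$v_{j,s+1}=v_{j,s}-\sqrt{\gamma_s}\,M_{j,s+1}^{-1}\big[(J_s^*h_s)_j+N_{j,s}\big]+O(\omega^{-1}\varrho|v_{j,s}|). \tag{10}$$
Now (a) follows from (5) and $T_2\,\omega^{-1}\varrho\ll1$.

(b) While $\chi\le1$, the map $\Phi_{\beta_s}$ preserves $\operatorname{sgn}a$ and multiplies $a^2-|w|^2$ by $1-\beta_s^2$. It sends $\chi$ to $|\chi+\operatorname{sgn}(a)(\zeta_{s+1}-\zeta_s)|$. The other terms in (4) change $\log(a^2-|w|^2)$ and $\chi$ by $O(\|h_s\|+\nu_s)$, and these errors total $o(\varrho)$.

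Up to these errors, $\chi(\vartheta_{j,s})-\operatorname{sgn}(a_j)\zeta_s$ is nondecreasing. This gives the lower bound. The same quantity starts below $11\omega$. It increases only when the expression inside the absolute value is negative, and after such a step it is at most $3\omega$. Hence $\chi(\vartheta_{j,t})\le13\omega$. Since $a^2-|w|^2$ has been multiplied by $\ell_t(1+O(\varrho))$ relative to $z_j$, the first claim follows.

(c) For good $j$,
$$\varphi(M_{j,t}z_j,x)=\ell_t\cosh(2\zeta_t)\,\varphi(z_j,x)+\tfrac1{\sqrt2}\ell_t\sinh(2\zeta_t)\,|z_j|^2\sigma(u_j\cdot x).$$
By (I2) and (I3), the average of the right side over all $j$ is $\frac{\Lambda_t}{2c_*}\sinh2\zeta_t+O(m^{-1/3})$. For bad $j$, both the right side and $\varphi(\vartheta_{j,t},x)$ are $O(\omega|z_j|^2)$. By (6), they contribute $O(\omega^{12})$.

Let $\bar J_t$ be the Jacobian with respect to the good neurons at $(M_{j,t}z_j)_j$. Let $J'$ be the same Jacobian at any point of the segment from there to $\vartheta_t$. Bounding the Hilbert–Schmidt norm by (3), (a) and (I1), we get
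$$\|J'-\bar J_t\|\le C\varrho^{1/2}. \tag{11}$$
Integrating along the segment proves (c).

Finally, (8) follows from (b), (6) and $\omega^{13/2}\ll\kappa$. The other consequences follow from (c) by separating the mean from the rest. ∎

### B.2 The features are preserved

**Lemma B.2.** *For each $t\le T_2$, with $t'=\min(t,\mathcal T)$,*
$$\mathbf E\Big[\|v_{t'}\|^2+\sum_{s<t'}(\|h_s\|^2+\nu_s^2)\Big]\le C\kappa^2 .$$
*In particular, the probability that $\mathcal T<\infty$ and (S2) fails at $\mathcal T$ is at most $C/L^2$.*

*Proof.* Put $\tau_t=\kappa_t/\ell_t=1/(\alpha_t\sqrt m)$ and $q_t=v_t-\tau_tv^*$, with $v^*$ from (I4). Up to time $\mathcal T$, we have $\tau_t\le C\kappa$ and $\tau_t\beta_t^2\le\tau_{t+1}-\tau_t$.

Fix $t<\min(\mathcal T,T_2)$. For good $j$, the neurons $M_{j,t}z_j$ and $z_j$ have the same input direction. Therefore
$$|M_{j,t}\nabla\varphi(M_{j,t}z_j,x)-\ell_t\nabla\varphi(z_j,x)|\le C|\zeta_t|(1+|k_j|)|z_j| .$$
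By (I1) and (6), $\|G_t-\ell_tJ_\circ\|\le C(|\zeta_t|+\omega^{11/2})$. By (9), $|\zeta_t|\le C(|\beta_t|+\hat\kappa)$. Since $h_t$ has mean zero, Lemma B.1(c), (I4) and (1) now give
$$\begin{aligned}\langle G_tq_t,h_t\rangle&\ge\|h_t\|^2-C(\tau_t|\beta_t|+\varepsilon_1)\|h_t\|,\\ \|G_t^*h_t\|^2&\le(0.6+o(1))\lambda_0\ell_t^2\|h_t\|^2 .\end{aligned} \tag{12}$$
By (10) and (11), on the good neurons,
$$v_{t+1}=v_t-D_tG_t^*h_t-\sqrt{\gamma_t}\,M_{t+1}^{-1}N_t+O(\varepsilon_1),\qquad D_t=\sqrt{\gamma_t}\,M_{t+1}^{-1}M_t^{-1}.$$
Both $M_{t+1}$ and the error term are determined before step $t$.

The key point is that $D_t$ is much closer to a scalar than $M_t$ is, because $\zeta_t$ alternates in sign. Multiplying the explicit matrices gives
$$D_{j,t}=\ell_t^{-1}I+O\big((1+k_j^2)\iota_t\big),\qquad \iota_t=|\zeta_t+\zeta_{t+1}|+\omega^2 .$$
By (S1) and (9), $\iota_t\le C\omega^2$ for $t\le T_1$. At the five remaining steps, $\iota_t\le C\omega$. Hence $\sum_t\iota_t^2\ll1$.

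Since $|(G_t^*h_t)_j|\le C|z_j|\|h_t\|$, property (I1) gives $\|(D_t-\ell_t^{-1})G_t^*h_t\|\le C\iota_t\|h_t\|$. Also $2/\ell_t\ge(1-o(1))\lambda_0$ and $\|q_t\|\le C\hat\kappa$. Expanding the square and using (12), we obtain
$$\|q_t-D_tG_t^*h_t\|^2\le\|q_t\|^2-c\|h_t\|^2+C(\tau_t^2\beta_t^2+\varepsilon_1^2+\iota_t^2\hat\kappa^2).$$

Put $s_t=(\tau_{t+1}-\tau_t+\varepsilon_1)/\kappa$. The vector $\mathbf E_tq_{t+1}$ differs from $q_t-D_tG_t^*h_t$ by $O(\kappa s_t)$. Young's inequality and (5) give
$$\mathbf E_t\|q_{t+1}\|^2\le(1+s_t)\|q_t\|^2-c\|h_t\|^2+C\Big(\kappa^2s_t+\iota_t^2\hat\kappa^2+\frac{\beta_t^2+\kappa^2}B\Big).$$
On every path, $\sum_ts_t\le C$, because $T_2\varepsilon_1\ll\kappa$. Also $\sum_{s<t}\beta_s^2\le\log(1/\alpha_t)\le CL$, and $L/B\ll\kappa^2$. So the last term sums to at most $C\kappa^2$.

Divide by $\prod_{i\le t}(1+s_i)$, which is bounded and known before step $t$. Summing up to $t'$ and taking expectations bounds the terms in $v$ and $h$. The bound for $\nu$ then follows from (5). ∎

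### B.3 Spikes start in time

We first control the residual while no spike is under way. Let $U_t=1+\|r_t\|/\kappa_t$.

**Lemma B.3.** *If $t<\min(\mathcal T,T_1)$ and $|\zeta_t|\le\omega^3$, then*
$$\mathbf E_t\big[\mathbf 1\{t+1<\mathcal T\}\,U_{t+1}\big]\le\big(\max(1,\Lambda_t-1)+C\omega^{9/4}\big)U_t .$$

*Proof.* We have $r_{t+1}/\gamma_t=r_t-\tilde J(J_t^*r_t+N_t)$, where $\tilde J$ averages $J$ over the segment from $\vartheta_t$ to $\vartheta_{t+1}/\sqrt{\gamma_t}$. If $t+1<\mathcal T$, this segment lies within $C\omega^3$ of $\sqrt{\ell_t}\theta_0$. Lemma E.3 and (I2) then give $\|\tilde JJ_t^*-\ell_tT_K\|\le C\omega^{9/4}$. Finally, $\|I-\ell_tT_K\|\le\max(1,\Lambda_t-1)$ and $\mathbf E_t\nu_t\le C\kappa_tU_t/\sqrt B$. ∎

Call a time $t$ *quiet* if $t<\mathcal T$ and $|\zeta_t|\le\varrho$.

**Lemma B.4.** *Let $t_0\le T_1-W$. Condition on a past for which $t_0$ is quiet, $\Lambda_{t_0}\ge2$, and at least one of the following holds:*

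*(i) $U_{t_0}\le L^2$;*

*(ii) $|\zeta_s|\ge\omega^{3/2}$ for some $s<t_0$.*

*Then the probability that all times in $[t_0,t_0+W]$ are quiet is $o(1)$, uniformly over such pasts.*

*Proof.* Continue the run twice. The two copies use the same inputs and the same noise, except that their label noises at step $t_0$ are independent. Given the shared randomness, the copies are independent and identically distributed. By Jensen's inequality, it suffices to show that both stay quiet with probability $o(1)$. Let $\mathbf 1_t$ indicate that both are quiet on $[t_0,t]$. Primes refer to the second copy.

**Step 1: setting.** Let $\mathcal J$ be the set of good neurons in case (i), and the set of all neurons in case (ii). For $j\in\mathcal J$, the input weight of $\vartheta_{j,t_0}$ has norm at least $c\omega^{3/2}|z_j|$. For good neurons this follows from Lemma B.1(a). For bad neurons in case (ii), note that $\zeta_{s+1}=-\zeta_s+O(\omega^2)$, and apply Lemma B.1(b) with $s$ or $s+1$.

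Put $\hat\vartheta_t=\sqrt{\eta_{t_0}}\,\theta_t$ and $\hat\eta_t=(1+g)^{t-t_0}=1+o(1)$. Then
$$\hat\vartheta_{j,t+1}=\hat\vartheta_{j,t}-\hat\eta_t\hat{\mathbf E}_t[\xi\,\nabla\varphi(\hat\vartheta_{j,t},x)],\qquad \xi=F(\hat\vartheta_t)(x)-\kappa_{t_0}y .$$
While a copy is quiet, $|\hat\vartheta_{j,t}-\vartheta_{j,t_0}|\le CW\varrho|z_j|$. By (8) and (I3), also $\|r_t\|_\infty\le C\varrho$. Put $\varepsilon_2=W\varrho\,\omega^{-3/2}$, so that $W^2\varepsilon_2\ll1$. By (3), for $j\in\mathcal J$ and any $z$ between the two quiet copies,
$$\int|\nabla\varphi(z,x)-\nabla\varphi(\vartheta_{j,t_0},x)|\,d\mu\le C\varepsilon_2|z_j|. \tag{13}$$

Let $J_*$ be the Jacobian at $\vartheta_{t_0}$ with respect to the neurons in $\mathcal J$, and let $H=J_*^*J_*$. By (6), (8) and Lemma E.3, its top eigenvalue is $\lambda_*=\Lambda_{t_0}+O(\varrho^{3/4})$. Since $\varrho^{3/4}\ll g$, we have $\hat\eta_s\lambda_*\ge2+g(s-t_0)$ for $s>t_0$. Thus
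$$\Pi_t:=\prod_{t_0<s<t}(\hat\eta_s\lambda_*-1)$$
is nondecreasing, and $\Pi_{t_0+W}\ge e^{cL^2}$.

**Step 2: the difference evolves almost linearly.** Let $e_t$ be $\hat\vartheta_t-\hat\vartheta_t'$ restricted to $\mathcal J$. We measure it in the norm $|e|_1=\operatorname{av}|z_j||e_j|$, in which ReLU gradients are Lipschitz on average. Put $b=\kappa_{t_0}/\sqrt B$. For $t>t_0$, write
$$e_{t+1}=(I-\hat\eta_tH)e_t+\mathrm{err}_t .$$
We claim that
$$\mathbf E\,\mathbf 1_t|\mathrm{err}_t|_1\le C\varepsilon_2\big(\mathbf E\,\mathbf 1_t|e_t|_1+b\,\Pi_t\big). \tag{14}$$

Let $Q_t$ be the sup norm of the contribution of the neurons outside $\mathcal J$ to $F(\hat\vartheta_t)-F(\hat\vartheta'_t)$. In case (ii), $Q_t=0$. In case (i), (6) gives
$$\mathbf 1_tQ_t\le C\omega^{11}\sum_{t_0\le s<t}\mathbf 1_s\,(\|r_s\|+\nu_s+\|r_s'\|+\nu_s').$$
Since $\Lambda_s\le\hat\eta_s\Lambda_{t_0}$, Lemma B.3 gives $\mathbf E\,\mathbf 1_sU_s\le CL^2\Pi_s$. Hence
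$$\mathbf E\,\mathbf 1_tQ_t\le C\omega^{11}WL^2\kappa_{t_0}\Pi_t\le\varepsilon_2b\,\Pi_t .$$

For $j\in\mathcal J$, the difference of the two gradients is
$$\hat{\mathbf E}_t\big[\xi'\big(\nabla\varphi(\hat\vartheta_{j,t},x)-\nabla\varphi(\hat\vartheta_{j,t}',x)\big)\big]+\hat{\mathbf E}_t\big[(\xi-\xi')\nabla\varphi(\hat\vartheta_{j,t},x)\big].$$
Suppose $\mathbf 1_t=1$. By (3), the first term has conditional expected norm at most $C\varrho\,\omega^{-3/2}|e_{j,t}|$. In the second term, $\xi-\xi'$ is a function of $x$ bounded by $C|e_t|_1+Q_t$. We make three replacements in it:

- Replacing $\hat{\mathbf E}_t$ by $\mathbf E_t$ costs $CB^{-1/2}(|e_t|_1+Q_t)|z_j|$ in expectation.
- Replacing $\hat\vartheta_{j,t}$ by $\vartheta_{j,t_0}$ costs $C\varepsilon_2(|e_t|_1+Q_t)|z_j|$, by (13).
- Replacing $\xi-\xi'$ by $J_*e_t$ costs $C(\varepsilon_2|e_t|_1+Q_t)|z_j|$, since (13) bounds their difference in $L^1(\mu)$.

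What remains is $(He_t)_j$. This proves (14).

Let $P_{s,t}=\prod_{s<i<t}(I-\hat\eta_iH)$. Let $\tilde P_{s,t}$ be the same product with $J_*J_*^*$ in place of $H$. Then
$$P_{s,t}=I-\sum_{s<i<t}\hat\eta_iJ_*^*\tilde P_{s,i}J_* .$$
We have $\|J_*e\|\le C|e|_1$, $|J_*^*h|_1\le C\|h\|$ and $\|\tilde P_{s,i}\|\le\Pi_i/\Pi_{s+1}$. So $P_{s,t}$ has norm at most $CW\Pi_t/\Pi_{s+1}$ with respect to $|\cdot|_1$.

The initial difference is $e_{j,t_0+1}=\kappa_{t_0}\hat{\mathbf E}_{t_0}[(\epsilon-\epsilon')\nabla\varphi(\vartheta_{j,t_0},x)]$, so $\mathbf E|e_{t_0+1}|_1\le Cb$. Let $D=\max_t\mathbf E\,\mathbf 1_t|e_t|_1/\Pi_t$. Solving the recursion and using (14) gives
$$D\le CWb+CW^2\varepsilon_2(D+b).$$
Hence $D\le CWb$.

**Step 3: the difference grows.** Let $\psi$ be a unit top eigenvector of $H$. Then $|\psi_j|\le C|z_j|$, so $|\langle\psi,e\rangle|\le C|e|_1$. The recursion gives
$$\frac{|\langle\psi,e_{t_0+W}\rangle|}{\Pi_{t_0+W}}\ge|\langle\psi,e_{t_0+1}\rangle|-C\sum_{t_0<s<t_0+W}\frac{|\mathrm{err}_s|_1}{\Pi_{s+1}} .$$
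The last sum, multiplied by $\mathbf 1_{t_0+W}$, has expectation at most $CW^2\varepsilon_2b\ll b$.

Given the inputs, $\langle\psi,e_{t_0+1}\rangle$ is Gaussian with variance $2\varsigma^2b^2\,\hat{\mathbf E}_{t_0}(J_*\psi)^2$. The function $J_*\psi$ is bounded and has mean square $\lambda_*$. So this variance is at least $cb^2$ with probability $1-o(1)$.

Thus, outside an event of probability $o(1)$, if both copies stay quiet then $|e_{t_0+W}|_1\ge c\,b\,e^{cL^2}/L$. This tends to infinity, because $b\ge\eta_0e^{-L}$. But quiet copies have $|e_t|_1\le C$. ∎

### B.4 Proof of Theorem 4.1

Let $t_c$ be the first time with $\Lambda_t\ge2$.

**Step 1: below the threshold.** For $t<\min(t_c,\mathcal T,T_1)$, (9) gives $|\zeta_{t+1}|\le|\zeta_t|+C(|\zeta_t|^3+\hat\kappa)$. By induction, $|\zeta_{t+1}|\le CT_2\hat\kappa\le\omega^3$ and $\Lambda_{t+1}\ge(1+g/2)\Lambda_t$. So, unless (S2) fails first, $t_c\le C/g$, $\Lambda_{t_c}\le2+2g$, and (S1) holds through time $t_c$.

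We have $U_0\le CL$ and $T_2\,\omega^{9/4}\ll1$. Lemma B.3 therefore gives $\mathbf E[\mathbf 1\{t_c<\mathcal T\}U_{t_c}]\le CL$.

We exclude the following three events, whose total probability is $o(1)$.

- **(E1)** $\mathcal T<\infty$ and (S2) fails at $\mathcal T$. This is handled by Lemma B.2.
- **(E2)** All times in $[t_c,t_c+W]$ are quiet. This is handled by Markov's inequality and Lemma B.4(i).
- **(E3)** After a time with $|\zeta_s|\ge\omega^{3/2}$, there is an interval $[t_0,t_0+\lceil L\rceil W]\subset[0,T_1]$ of quiet times with $\Lambda_t\ge2$. Applying Lemma B.4(ii) repeatedly bounds its probability by $T_12^{-L}$.

Let $\Omega$ be the event that (I1)–(I4) hold and none of these occurs. On $\Omega$ the rest of the argument is deterministic.

**Step 2: the first spike.** We claim that if $t_c+3W<\mathcal T$, then $|\zeta_s|\ge\omega^{3/2}$ for some $s\le t_c+3W$. Otherwise $\beta_t^2\ll g$ on $[t_c,t_c+3W]$, and so $\Lambda_t\ge2+g(t-t_c)$ there. Since (E2) is excluded, $|\zeta_t|>\varrho$ at some time in $[t_c,t_c+W]$. Whenever $|\zeta_t|\ge\varrho/2$, (9) gives
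$$|\zeta_{t+1}|\ge\Big(1+g(t-t_c)-C\omega^3-\frac C{LW}\Big)|\zeta_t| .$$
The negative terms sum to $o(1)$ over $3W$ steps. So $|\zeta_t|$ stays above $\varrho/2$ and grows by a factor $e^{cL^2}$. This is a contradiction.

**Step 3: self-stabilization.** Put
$$\Gamma_t=\log(\Lambda_t/2),\qquad V_t=\Gamma_t^2+2\zeta_t^2,\qquad A=\omega/10 .$$
We claim that $V_t\le4A^2$ for $t_c\le t\le\min(\mathcal T,T_1)$. If $t<\min(\mathcal T,T_1)$ and $V_t\le4A^2$, then (9) gives
$$\Gamma_{t+1}=\Gamma_t+g-4\zeta_t^2+O(\omega^3),\qquad \zeta_{t+1}^2=(1+4\Gamma_t)\zeta_t^2+O(\omega^4).$$
The cubic terms cancel in $V$, so
$$V_{t+1}=V_t+2g\Gamma_t+O(\omega^4)\le V_t+Cg\omega. \tag{15}$$

Suppose that the claim first fails at $t_2$. Let $t_1$ be the last earlier time with $V_{t_1}\le2A^2$. Then $A^2\le V_t\le4A^2$ on $[t_1,t_2)$. Since $V_{t_c}\le C\omega^4$, (15) gives $t_1-t_c\ge c\omega/g>3W$. So the spike of Step 2 occurs before $t_1$.

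If $t\in[t_1,t_2)$ and $|\Gamma_t|\le A/2$, then $4\zeta_t^2\ge\frac32A^2$, and hence $\Gamma_{t+1}\le\Gamma_t-A^2$. All increments of $\Gamma_t$ are $O(\omega^2)$. So $[t_1,t_2)$ splits into three consecutive parts, some possibly empty.

1. In the first part, $\Gamma_t>A/2$. Since (E3) is excluded, within $\lceil L\rceil W+1$ steps this part ends or $|\zeta_t|$ exceeds $\varrho$. From then on, (9) gives $|\zeta_{t+1}|\ge(1+A/2)|\zeta_t|$. So this part has at most $CLW+CL/\omega$ steps.
2. In the second part, $|\Gamma_t|\le A/2$. It has at most $C/\omega$ steps.
3. In the third part, $\Gamma_t\le-A/4$. There $V_t$ decreases by (15), because $\omega^4\ll g\omega$.

Therefore
$$V_{t_2}-V_{t_1}\le Cg\omega\,(LW+L/\omega)\le C\omega^2/L<2A^2,$$
which is a contradiction. The claim implies (S1) up to $\min(\mathcal T,T_1)$. As (E1) is excluded, $\mathcal T>T_1$.

**Step 4: the last six steps.** Step 3 gives $\Lambda_{T_1}=2+O(\omega)$ and $|\zeta_{T_1+1}|\le\omega$. After the learning rate is halved, (9) gives
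$$\Lambda_t=1+O(\omega),\qquad |\zeta_{t+1}|\le C\omega|\zeta_t|+C(\|v_t\|+\kappa).$$
So (S1) continues to hold, and $\mathcal T=\infty$. Five applications of the last inequality and $\omega^6\ll\kappa$ give $|\zeta_{T_2}|\le C(\|v_{T_2-1}\|+\kappa)$.

Take $\alpha=\alpha_{T_2}=\Lambda_{T_2}\eta_c/\eta_{\max}$. By (8), $\theta_{T_2}=\sqrt\alpha(\theta_0+v)$ with
$$\|v\|\le C(\|v_{T_2-1}\|+\|v_{T_2}\|+\kappa).$$
Lemma B.2 gives $\mathbf E\,\mathbf 1_\Omega\|v\|^2\le C\kappa^2$. ∎

## Appendix C. Proof of Theorem 4.2

All expectations in this appendix are restricted to $\Omega$. We reuse some symbols, now indexed by $0\le i\le T$. Write $\theta_{T_2+i}=\sqrt\alpha(\theta_0+v_i)$, and put
$$\tau=\frac1{\alpha\sqrt m}\asymp\kappa,\qquad \ell_i=\alpha\eta_{T_2+i}=\ell_0(1-i/T),\qquad J_i=J(\theta_0+v_i),$$
$$r_i=F(\theta_0+v_i)-\tau f^*=\tau(f_{T_2+i}-f^*),\qquad q_i=v_i-\tau v^* .$$
By Theorem 4.1, $\ell_0\lambda_0=1+o(1)$ and $\mathbf E\|q_0\|^2\le C\kappa^2$. The update (2) reads
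$$q_{i+1}=q_i-\ell_i(J_i^*r_i+N_i),$$
where $N_i$ is the centered sampling error. We must show that $\|r_T\|^2$ is of order at most $\kappa^2/T$.

Put $\delta_0=\kappa n^{1/42}$, $\delta=L\delta_0$ and $\Delta=\delta^{3/4}$. Since $d\ge10$, we have $T\le Cn^{11/21}$ and $B'\ge cn^{10/21}$. Hence
$$\kappa^2T/B'\le C\delta_0^2,\qquad \Delta\delta=n^{-11/16+o(1)}\ll n^{-19/28}\le C\kappa/\sqrt T. \tag{16}$$
Let $i_*$ be the first index with $\|v_i\|>\delta$. For $i<i_*$, Lemma E.3, (I3) and (I4) give
$$\|J_i-J_\circ\|\le C\Delta,\qquad \|r_i-J_\circ q_i\|\le C\Delta\delta. \tag{17}$$
The initial function enters only through the term $\|F(\theta_0)\|\le L/\sqrt m$, which is absorbed in (17).

**Step 1: the parameters stay close.** For $i<i_*$, we have $\|J_i\|^2\le\lambda_0+o(1)$ and $\mathbf E_i\|N_i\|^2\le C(\|r_i\|^2+\kappa^2)/B'$. Expanding the square and using (17),
$$\mathbf E_i\|q_{i+1}\|^2\le\|q_i\|^2-\tfrac12\ell_i\|r_i\|^2+C\Delta^2\delta^2+C\kappa^2/B' .$$
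Sum up to $i'=\min(i_*,T)$ and use (16):
$$\mathbf E\Big[\|q_{i'}\|^2+\sum_{i<i'}\ell_i\|r_i\|^2\Big]\le C\delta_0^2. \tag{18}$$
In particular, $\mathbf P(\Omega,\ i_*\le T)\le C/L^2$.

**Step 2: the last iterate.** Let
$$P_i=\prod_{i<s<T}(I-\ell_sJ_\circ^*J_\circ),\qquad S_i=\sum_{i<s<T}\ell_s,$$
so that $1+S_i\asymp1+(T-i)^2/T$. Every eigenvalue $\lambda$ of $J_\circ^*J_\circ$ satisfies $\ell_s\lambda\le1+o(1)$, and so $|1-\ell_s\lambda|\le e^{-\ell_s\lambda}$. It follows that
$$\|J_\circ P_i\|^2+\|J_\circ P_iJ_\circ^*\|\le\frac C{1+S_i},\qquad \sum_i\frac{\ell_i}{1+S_i}\le CL,\qquad \frac{\ell_i}{1+S_i}\le\frac C{\sqrt T}. \tag{19}$$
On $\{i_*>T\}$, solving the recursion gives
$$J_\circ q_T=J_\circ P_{-1}q_0-\sum_{i<i'}\ell_iJ_\circ P_i\Big[J_\circ^*(r_i-J_\circ q_i)+(J_i-J_\circ)^*r_i+N_i\Big].$$
The first term has mean square at most $C\kappa^2/T$. By (17)–(19) and Cauchy–Schwarz, the first two terms in the bracket contribute mean square at most $CL^2\Delta^2\delta^2\ll\kappa^2/T$.

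The terms with $N_i$ are martingale differences. Given $x$, the rescaled residual of a sample has second moment $r_i(x)^2+\tau^2\varsigma^2$. Thus, for $i<i_*$,
$$\mathbf E_i\|J_\circ P_iN_i\|^2\le\frac C{B'}\Big[\frac{\|r_i\|^2}{1+S_i}+\kappa^2\Delta^2+\kappa^2\|J_\circ P_iJ_\circ^*\|_{\rm HS}^2\Big].$$
Multiply by $\ell_i^2$ and sum. By (16), (18) and (19), the first two terms contribute at most
$$\frac{C\delta_0^2}{B'\sqrt T}+C\Delta^2\delta_0^2\ll\frac{\kappa^2}T .$$

For the third term, let $\Psi(s)=\min(s^2,\sqrt s)$. For $0\le\lambda\le C$,
$$\sum_i\ell_i^2\lambda^2e^{-2\lambda S_i}\le\frac{C\lambda^2}{T^2}\sum_{s=1}^Ts^2e^{-c\lambda s^2/T}\le\frac CT\Psi(\lambda T).$$
Let $\hat\lambda_k$ be the eigenvalues of $J_\circ J_\circ^*$. By (I2) and the Hoffman–Wielandt inequality, $\sum_k(\hat\lambda_k-\lambda_k)^2\le m^{-2/3}$. Since $\Psi(s+s')\le4\Psi(s)+4s'^2$ for $s,s'\ge0$,
$$\sum_k\Psi(\hat\lambda_kT)\le4\sum_k\Psi(\lambda_kT)+4T^2m^{-2/3}\le CT^{d/(d+1)} .$$
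Here we used $\lambda_k\asymp(k+1)^{-(d+1)/d}$ and $(d+1)/d<2$. So the third term contributes at most
$$C\kappa^2T^{d/(d+1)}/(B'T)\le C\kappa^2/T .$$

Combining these bounds with (17) and dividing by $\tau^2$, we obtain
$$\mathbf E\big[\mathbf 1_{\Omega\cap\{i_*>T\}}\|f_{T_2+T}-f^*\|^2\big]\le C/T .$$
The event in the indicator has probability $1-o(1)$. Markov's inequality finishes the proof. ∎

## Appendix D. Proof of Theorem 4.3

Put $S=m^{1/12}$. Let $Y$ and $f_0(X)$ be the vectors of labels and initial outputs. With probability tending to one, (I2) and (I3) hold and $|Y-f_0(X)|_\infty\le CL$.

**Step 1: reduction to the kernel iteration.** Define
$$\tilde f_0=f_0,\qquad \tilde f_{t+1}=\tilde f_t-\eta_t\hat{\mathbf E}_t[(\tilde f_t(x)-y)K(\cdot,x)] .$$
By stability, each map $\mathcal L_th=h-\eta_t\hat{\mathbf E}_t[h(x)K(\cdot,x)]$ is non-expansive on $\mathcal H$. A product of consecutive maps therefore sends a bounded function $h$ to $h+h'$ with $\|h'\|_{\mathcal H}\le\sqrt2S\|h\|_\infty$. So this product has norm at most $1+2S$ for the sup norm. In the same way,
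$$\tilde f_t=f_0+\mathcal A_t(Y-f_0(X)),$$
where $\mathcal A_t$ is a deterministic linear map with $\|\mathcal A_t\|_{\infty\to\infty}\le2S$. In particular, all training residuals of $\tilde f_t$ are at most $CSL$.

Suppose that $\|f_s-\tilde f_s\|_\infty\le1$ for $s\le t$. By (2), up to time $t+1$ each neuron stays within $CS^2Lm^{-1/2}|z_j|=CLm^{-1/3}|z_j|$ of $z_j$. Integrating the gradient along step $s$ gives
$$f_{s+1}=f_s-\eta_s\hat{\mathbf E}_s[(f_s(x)-y)K_s(\cdot,x)],$$
where $\|K_s-K\|_\infty\le CLm^{-1/3}$ by (3) and (I2). Hence
$$f_{s+1}-\tilde f_{s+1}=\mathcal L_s(f_s-\tilde f_s)+O(\eta_sSL^2m^{-1/3}).$$
Summing closes the induction and gives
$$\sup_t\|f_t-\tilde f_t\|_\infty\le CS^3L^2m^{-1/3}\le CL^2/n. \tag{20}$$

**Step 2: a fixed time.** Let $e_1,\dots,e_N$ be an orthonormal basis of the spherical harmonics of even degree at most $n^{1/(d+3)}$. Then $N\asymp n^{d/(d+3)}$ and $\sum_ie_i^2\equiv N$. The corresponding eigenvalues of $K^{\rm RF}$ are at least $c/n$.

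The $n\times N$ matrix $E=(e_i(x_l))_{l,i}$ has $\operatorname{tr}E^{\top}E=nN$. So there is a subspace $\mathcal V\subset\mathbb R^N$ of dimension at least $N/2$ on which $|E\xi|^2\le2n|\xi|^2$.

Condition only on the input weights, and assume the bound of (I2) for $K^{\rm RF}$. Then $Z_t=(\langle\tilde f_t-f^*,e_i\rangle)_{i\le N}$ is Gaussian. For a unit vector $\xi\in\mathcal V$, put $h=\sum_i\xi_ie_i$ and $b=\mathcal A_t^*h$. Then $\sum_l|b_l|\le2S$. Up to an additive constant,
$$\xi\cdot Z_t=\langle f_0,h\rangle-\sum_lb_lf_0(x_l)+\sum_lb_l\epsilon_l .$$
The conditional covariance of $f_0$ is uniformly within $m^{-1/3}$ of $K^{\rm RF}$. Keeping only the terms $e_1,\dots,e_N$ in the Mercer expansion of $K^{\rm RF}$, we obtain
$$\operatorname{Var}(\xi\cdot Z_t)\ge\frac cn|\xi-E^{\top}b|^2+\varsigma^2|b|^2-9S^2m^{-1/3}.$$
If $|b\cdot E\xi|\le\frac12$, then $|\xi-E^\top b|\ge\frac12$. Otherwise $|b|^2\ge1/(8n)$. Since $S^2m^{-1/3}\le n^{-2}$, the variance is at least $c/n$ in both cases.

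Bound the density of the projection of $Z_t$ on $\mathcal V$ by its maximum, and multiply by the volume of a ball. For a small constant $c'>0$, this gives
$$\mathbf P\big(\|\tilde f_t-f^*\|^2\le c'N/n\big)\le e^{-N}.$$

**Step 3: all times.** Group the times by the value of $\lfloor m\sum_{s<t}\eta_s\rfloor$. There are at most $m^2$ groups. Within a group, $\tilde f_t$ varies by at most $CSL/m$ in sup norm. Apply Step 2 to one time from each group. Since $m^2e^{-N}\to0$ and $N/n\asymp n^{-3/(d+3)}$, the union bound and (20) prove the theorem. ∎

## Appendix E. Technical Lemmas

**Lemma E.1 (Maximal inequality; [24], Theorems 2.6.7 and 2.14.1).** *Let $\mathcal G$ be a measurable VC-subgraph class with envelope $\bar G$. For the average $\hat{\mathbf E}$ over $N$ independent samples,*
$$\mathbf E\sup_{G\in\mathcal G}|\hat{\mathbf E}G-\mathbf EG|^2\le C\,\mathbf E\bar G^2/N,$$
*where $C$ depends only on the VC index.*

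We apply this to semialgebraic families whose complexity depends only on $d$, possibly multiplied by one fixed function. Their VC index is bounded in terms of $d$.

**Lemma E.2 (Initialization).** *With probability tending to one, the following hold.*

**(I1)** $\operatorname{av}|z_j|^2(1+k_j^2)^2\le C$.

**(I2)** *The average over $j$ of each of the following is within $m^{-1/3}$ of its expectation, uniformly in $x,x'\in\mathbb S^d$ and $s\ge0$:*
$$\nabla\varphi(z_j,x)\cdot\nabla\varphi(z_j,x'),\qquad 2\sigma(w_j\cdot x)\sigma(w_j\cdot x'),\qquad |z_j|^2\sigma(u_j\cdot x),$$
$$|z_j|^2\mathbf 1\{|w_j|\le s|a_j|\},\qquad |z_j|^2\mathbf 1\{|u_j\cdot x|\ge s\},\qquad |z_j|^2\mathbf 1\{|w_j\cdot x|\le s|z_j|\}.$$

**(I3)** $\|f_0\|_\infty\le L$.

**(I4)** *There is $v^*$ with $\|v^*\|\le C$ and $\|J_\circ v^*-f^*\|\le m^{-1/3}$.*

*Proof.* Property (I1) is the law of large numbers, since $\mathbf E|z|^6|w|^{-4}<\infty$. Properties (I2) and (I3) follow from Lemma E.1 and Markov's inequality.

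For (I4), write $f^*=\mathbf E[\nabla\varphi(z,\cdot)\cdot v(z)]$, where $\mathbf E|v|^2\le R^2$ and $v$ lies in the closed span of the functions $\nabla\varphi(\cdot,x)$. Then $v$ is positively homogeneous of degree one, so $\mathbf E(1+|z|^2)|v|^2\le C$. Take $v_j^*=v(z_j)\mathbf 1\{|v(z_j)|\le m^{2/5}\}$. The bias of $J_\circ v^*$ is $O(m^{-2/5})$, and its variance in $L^2(\mu)$ is $O(1/m)$. The variance of $\|v^*\|^2$ is $O(m^{-1/5})$. Chebyshev's inequality gives (I4). ∎

**Lemma E.3 (Stability of the Jacobian).** *Assume (I2). If $n^{-1/2}\le\delta\le1$ and $\|v\|\le\delta$, then*
$$\|J(\theta_0+v)-J_\circ\|\le C\delta^{3/4}.$$

*Proof.* Put $s_j=\min(1,|v_j|/|w_j|)$ and $\mathcal S_j=\{x:|u_j\cdot x|\le s_j\}$. The first term in (3) contributes at most $C\delta$. It remains to bound
$$\Sigma=\big\|\operatorname{av}\,p_j|a_j|\mathbf 1_{\mathcal S_j}\big\|^2=\frac1{m^2}\sum_{j,l}p_jp_l|a_ja_l|\,\mu(\mathcal S_j\cap\mathcal S_l)$$
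for numbers $p_j\ge0$ with $\operatorname{av}\,p_j^2\le1$.

Split the neurons according to whether $|w_j|\le\delta^{2/13}|a_j|$. By (I2) and $d\ge10$,
$$\operatorname{av}\,a_j^2s_j^2\le C\delta^{22/13}=CD^2,\qquad D:=\delta^{11/13}.$$
Put $\phi=D^{1/6}$. Call a pair $(j,l)$ *near* if the sine of the angle between $u_j$ and $u_l$ is at most $\phi$, and *far* otherwise.

The projection of $\mu$ on any plane has bounded density. So far pairs satisfy $\mu(\mathcal S_j\cap\mathcal S_l)\le Cs_js_l/\phi$. By Cauchy–Schwarz, they contribute at most $CD^2/\phi$ to $\Sigma$.

For near pairs, use $2p_jp_l|a_ja_l|\le p_j^2a_l^2+p_l^2a_j^2$ and $\mu(\mathcal S_l)\le Cs_l$. By Cauchy–Schwarz and (I2), they contribute at most
$$C\max_j\frac1m\sum_{l\text{ near }j}a_l^2s_l\le CD\,(\phi^{10}+m^{-1/3})^{1/2}\le CD\phi^5 .$$
Thus $\sqrt\Sigma\le CD^{11/12}=C\delta^{121/156}\le C\delta^{3/4}$. ∎
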